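# A sharp threshold for importance-weighted learning of deep generative models from incomplete discrete data

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep generative models are commonly fitted to incomplete data by replacing the likelihood with an average of $m$ importance weights. We determine the exponential rate at which $m$ must grow for this to work for every data distribution. The prior and the encoder are unrestricted, and the decoder is only required to have conditionally independent coordinates.

The data have $D\to\infty$ coordinates with $A$ possible values each. A fraction $1-\lambda$ of the rows is complete. In the other rows, each coordinate is observed independently with probability $\rho$. For $m=A^{\kappa D}$, the critical exponent is $\kappa=\rho(1-\rho)$.

Above this exponent, uniform proposals on boxes in latent dimension $D+1$ recover every distribution. Below it, there is a distribution with exponentially many atoms on which every near-maximizer of the population bound has total variation error tending to exactly $\lambda$. This holds for every proposal family that is fixed in advance, has subexponential complexity and contains enough nearly disjoint densities. Gaussians of subexponential dimension are an example. On the same distributions, we also find the exact bias caused by mixing the log-likelihood with the variational lower bound.

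**Keywords:** Deep generative model, Incomplete data, Importance sampling, EM algorithm, Annealing, Random code

## 1 Introduction

Variational auto encoders [Kingma and Welling, 2014] and their importance-weighted versions [Burda et al., 2016] learn a generative model together with a proposal distribution for its latent variable. A simple proposal can suffice because the model is free to arrange its latent space so that the posteriors are simple.

With incomplete data, one latent space has to serve all patterns of observed coordinates at once. Kim [2019] identified this as a case in which variational methods are hard to apply, and proposed to pursue the likelihood by an EM algorithm with importance sampling. Mattei and Frellsen [2019] also rely on importance sampling to correct a rough proposal.

However, it has not been known how many samples this correction needs. Lower bounds for a given posterior do not answer the question, since training could find another representation of the same distribution with easier posteriors. A gap in the objective does not answer it either, since a loose bound may still be maximized at the right distribution.

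In this paper, we determine the worst-case exponent for the setting of the abstract: discrete data, a learned prior, conditionally independent decoders, and a mixture of complete and independently masked rows. The critical number of samples is
$$m=A^{(\rho(1-\rho)+o(1))D}.$$
Uniform proposals on boxes attain this exponent, and no family satisfying Conditions 1 and 2 below improves on it. The lower bound needs no computational assumption and allows networks of any size. Its hard distributions are random codes. On them, the incomplete rows act as contamination: the optimal fit has error $\lambda+o(1)$, although the complete rows alone identify the distribution.

In Section 2, we review existing methods and results. The theorems are stated in Section 3, and Section 4 concludes. The proofs are collected in Appendix A.

## 2 Review of existing methods and results

Let $[A]=\{1,\dots,A\}$ and $\mathcal X=[A]^D$. A *model* $\theta=(\pi,p)$ consists of a prior density $\pi$ on $\mathbb R^d$ and a measurable decoder $p(x|z)=\prod_jp_j(x_j|z)$. Its law on $\mathcal X$ is $P_\theta$. For $S\subset[D]$ and $y\in[A]^S$, we write $P_\theta(y)$ and $p(y|z)$ for marginal probabilities. An *encoder* $\phi$ assigns to each $(S,y)$ a density $q_{S,y}$ from a proposal family $\mathcal Q$.

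### 2.1 MIWAE [Mattei and Frellsen, 2019]

Given an observation $(S,y)$, draw $Z_1,\dots,Z_m$ independently from $q_{S,y}$. MIWAE maximizes
$$L_m(\theta,\phi)=\mathbb E\log\Big[\frac1m\sum_{h=1}^m w(Z_h)\Big],\qquad w(z)=\frac{\pi(z)p(y|z)}{q_{S,y}(z)},$$
where the expectation also runs over the observation. The case $m=1$ is the usual variational lower bound, and $L_m\ge L_1$ by Jensen's inequality. To impute a row, one selects $h$ with probability proportional to $w(Z_h)$ and draws the missing coordinates from $p(\cdot|Z_h)$.

Simkus and Gutmann [2024] observed that missingness makes posteriors more complex, and proposed mixture families as a remedy.

### 2.2 missVAEM [Kim, 2019]

The E-step of missVAEM gives weight $\alpha$ to self-normalized importance sampling and weight $1-\alpha$ to the proposal itself. The controller $\alpha$ is raised from 0 to 1 during training. The expected M-step gradient is the $\theta$-gradient of
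$$\alpha L_m+(1-\alpha)L_1, \tag{1}$$
and the encoder is updated separately. For complete data, the objective (1) appears in Rainforth et al. [2018].

### 2.3 Theoretical results

Chérief-Abdellatif et al. [2025] prove consistency in a fixed model when both $m$ and the sample size diverge. Chatterjee and Diaconis [2018] characterize the sample size needed for a given target and proposal. Daudel et al. [2023] study the collapse of importance-weighted bounds in high latent dimension, under assumptions on the weights.

Among impossibility results, Pareek and Risteski [2021] bound the size of an encoder for a given decoder under a cryptographic assumption. Daunhawer et al. [2022] prove a gap for multimodal objectives that reconstruct coordinates hidden from the encoder.

Here the encoder sees everything it must reconstruct. The prior, decoder and encoder are all optimized, and the conclusion concerns the fitted distribution.

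## 3 Main results

Fix $A\ge2$ and $\rho,\lambda\in(0,1)$. All limits are taken as $D\to\infty$, and logarithms are natural.

Let $X\sim P$ on $\mathcal X$. Independently of $X$, a row is *complete* with probability $1-\lambda$, in which case $S=[D]$. Otherwise it is *masked*, and $S$ has the law $\mu$ that includes each coordinate independently with probability $\rho$. We observe $(S,X_S)$.

A *random code of rate $R$* consists of $M=\lceil A^{RD}\rceil$ independent uniform words $c_1,\dots,c_M\in\mathcal X$. Its distribution is $P=M^{-1}\sum_i\delta_{c_i}$.

### 3.1 Motivation

We first explain the exponent informally.

For the upper bound, choose a set $J\sim\mu$. Store $x_J$ explicitly in the latent vector, and encode the rest of $x$ in one further coordinate. A proposal can fix $x_{J\cap S}$ and guess $x_{J\setminus S}$. Since $X_J$ and $X_S$ carry almost the same amount of information, the cost is about $A^{|J\setminus S|}\approx A^{\rho(1-\rho)D}$. This is reminiscent of information set decoding [Prange, 1962].

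For the lower bound, take a random code of rate $R>\rho$. For each $S$, a typical latent point can be reached in $m$ draws from only about $m$ values of $x_S$. By Shearer's inequality, only about $m^{1/\rho}$ words are compatible with these lists over a bounded number of patterns.

Suppose that masked and complete rows used the same latent points. Then the proposals for a few patterns would describe a set of $Mm^{1/\rho}$ words containing much of the code. These proposals have only about $A^{\rho D}\ll M$ parameters, so they cannot locate a random code inside a sparse set. Hence $Mm^{1/\rho}\gtrsim A^D$.

For smaller $m$, the two kinds of rows must use separate latent regions. The prior is then divided between these regions in the proportions $1-\lambda$ and $\lambda$.

### 3.2 Theoretical analysis

Let $\hat p$ be the average of $m$ weights with probability $\alpha$, and a single weight with probability $1-\alpha$. Put
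$$U=\hat p/P(X_S),\qquad \Delta(\theta,\phi)=-\mathbb E\log U .$$
Maximizing (1) is the same as minimizing the *deficit* $\Delta$. Jensen's inequality gives
$$\Delta\ge(1-\lambda)\,\mathrm{KL}(P\|P_\theta). \tag{2}$$
A sequence of fits is *near-optimal* if $\Delta\le\inf\Delta+o(1)$, where the infimum is over all models and encoders.

For $E\subset\mathbb R^d$, define $U_E$ like $U$, with $w1_E$ in place of $w$. With an unrestricted prior, the population M-step of missVAEM replaces $\pi$ by the measure
$$\pi^+(E)=\mathbb E[U_E/U].$$

The family $\mathcal Q$ and the latent dimension $d$ may depend on $D$, but not on $P$.

**Condition 1.** There are a random element $\xi$, maps $T_q$ with $T_q(\xi)\sim q$ for $q\in\mathcal Q$, and a number $V$ with $\log V=o(D)$, such that the following holds. For all $N,n\ge1$ and all fixed $\xi_1,\dots,\xi_n$, the array
$$\Big(1\{q_a(T_{q_c}\xi_i)\ge q_b(T_{q_c}\xi_i)\}\Big)_{a,b,c\le N,\ i\le n}$$
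takes at most $(2Nn)^{NV}$ values as $(q_1,\dots,q_N)$ ranges over $\mathcal Q^N$.

**Condition 2.** There are $A^D$ densities $q_i\in\mathcal Q$ and pairwise disjoint sets $\mathcal Z_i$ such that $q_i(\mathcal Z_i)\ge1-D^{-2}$.

Condition 2 holds for every location family. Condition 1 holds whenever a member of $\mathcal Q$ is specified by $e^{o(D)}$ bits, which covers finite-precision mixtures and flows of subexponential size. When $\log d=o(D)$, it also holds for all Gaussians with real parameters and full covariance, and for all uniform densities on axis-parallel boxes (Section A.1). Neither condition restricts how the encoder computes its output.

Write $H(\lambda)=-\lambda\log\lambda-(1-\lambda)\log(1-\lambda)$.

**Theorem 3.1.** *Assume Condition 1. Fix $\rho<R<1$ and $0\le\kappa<\rho(1-R)$. There are sets $\Omega_D$ of codes of rate $R$, with probability tending to one, such that the following holds for every sequence of codes in $\Omega_D$, all $m\le A^{\kappa D}$, all $\alpha\in[0,1]$ and every sequence of fits.*

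*(i) We have $\liminf\Delta\ge H(\lambda)$. If Condition 2 also holds, then $\inf\Delta\to H(\lambda)$, and every near-optimal sequence satisfies*
$$\mathrm{TV}(P_\theta,P)\to\lambda .$$

*(ii) Suppose only that $\Delta=o(D)$. Then the total variation distance between $P$ and the law of an imputed masked row tends to one. If in addition $\mathrm{TV}(\pi,\pi^+)\to0$, then $\liminf\mathrm{TV}(P_\theta,P)\ge\lambda$.*

Part (ii) does not depend on how the encoder was trained. It covers the fixed points of missVAEM with an unrestricted prior whose deficit per coordinate vanishes.

**Theorem 3.2.** *Let $\alpha=1$, $d\ge D+1$ and $m\ge A^{\kappa D}$. In each of the following cases $\inf\Delta\to0$, and hence $\mathrm{KL}(P\|P_\theta)\to0$ for every near-optimal sequence.*

*(i) $\mathcal Q$ contains the uniform densities on boxes and $\kappa>\rho(1-\rho)$. The convergence of $\inf\Delta$ is uniform over all $P$.*

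*(ii) $\mathcal Q$ contains the diagonal Gaussians and $\kappa>\rho(1-\rho)+0.18\rho/\log A$. The convergence is again uniform over all $P$.*

*(iii) $\mathcal Q$ contains the uniform densities on boxes, $\kappa>\rho(1-R)$, and $P$ comes from a random code of rate $R\in(\rho,1)$, outside a set of codes of vanishing probability.*

Thus $\rho(1-R)$ is the exact exponent for random codes with box proposals. Letting $R$ decrease to $\rho$ gives the worst case.

**Corollary 3.3.** *Let $\alpha=1$ and $m=\lfloor A^{\kappa D}\rfloor$ with $\kappa\ge0$. If $\kappa>\rho(1-\rho)$, near-optimal fits with box proposals in dimension $D+1$ have total variation error tending to zero for every sequence of distributions. If $\kappa<\rho(1-\rho)$, then for every family satisfying Conditions 1 and 2 there is a sequence of distributions on which their error tends to $\lambda$.*

The proofs are given in Sections A.2–A.5.

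**Remark 3.4.** More data do not remove this error. For fixed $D$, the empirical version of (1) is a weighted sum of finitely many nonpositive terms, and the weights converge almost surely. It is therefore within a factor $1+o(1)$ of (1), uniformly over all fits. So the deficit of empirical near-maximizers tends to $\inf\Delta$ as the sample size grows.

**Remark 3.5.** For Gaussian or box proposals, $\inf\Delta$ is unchanged if we allow only finite Gaussian mixture priors and ReLU decoders with softmax outputs, of unrestricted size (Section A.1). The statements on near-optimal fits therefore hold for this class too.

### 3.3 Role of annealing

Even with an exact E-step, stopping the annealing at a fixed $\alpha<1$ leaves a bias.

**Proposition 3.6.** *Assume Conditions 1 and 2, and fix $\alpha\in[0,1)$ and $R\in(\rho,1)$. Replace $L_m$ in (1) by the exact expected log-likelihood. For random codes of rate $R$, outside a set of vanishing probability, every near-optimal sequence satisfies*
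$$\mathrm{TV}(P_\theta,P)\to\frac{\lambda(1-\alpha)}{1-\lambda\alpha}.$$

### 3.4 Complete and monotone data

For comparison, one sample suffices when the patterns are nested.

**Proposition 3.7.** *Let $m=1$. If all rows are complete and Condition 2 holds, then $\inf\Delta\to0$ uniformly in $P$. If $S$ is independent of $X$ and always has the form $\{1,\dots,j\}$, then box proposals attain $\Delta=0$ for every $P$.*

Both propositions are proved in Section A.6.

## 4 Conclusions

We found the worst-case exponent of the number of importance samples needed to learn a discrete distribution from complete and independently masked rows. Below it, under Conditions 1 and 2, no choice of latent representation or encoder repairs the objective. On the hard distributions, the limiting error equals the fraction of masked rows.

These are worst-case results, and they do not predict failure on any particular image dataset. The hard distributions have $M=\lceil A^{RD}\rceil$ atoms and need about $M^{\rho(1-R)/R}$ samples. Whether a distribution with a short description can force exponentially many samples remains open. For Gaussian proposals, we have located the exponent only to within $0.18\rho/\log A$. Autoregressive decoders and E-steps based on Markov chains are outside our setting.

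## Appendix A

### A.1 Preliminaries

Besides standard tail bounds, we use three results.

- **Shearer's inequality** [Chung et al., 1986]. Let $\Gamma\subset[A]^K$, and suppose every coordinate in $K$ lies in at least $\ell$ of the sets $S_1,\dots,S_k\subset K$. Then $|\Gamma|^\ell\le\prod_j|\Gamma_{S_j}|$, where $\Gamma_S$ is the projection of $\Gamma$ on $S$.
- **Warren's bound** [Warren, 1968; Goldberg and Jerrum, 1995]. A list of $s$ real polynomials of degree at most $g$ in $t$ variables realizes at most $(8egs)^t$ sign vectors in $\{-,0,+\}^s$.
- **Burkholder's inequality** [Burkholder, 1973]. Martingale differences $d_j$ satisfy $\mathbb E(\sum d_j)^4\le C\,\mathbb E(\sum d_j^2)^2$ for a universal constant $C$.

*Condition 1 for Gaussians and boxes.* For a Gaussian, write $T_q\xi=v+B\xi$ and $\log q(z)=c-(z-v)^\top\Lambda(z-v)/2$. Treat $v,B,\Lambda,c$ as free variables. Each comparison is then determined by the sign of a polynomial of degree at most three.

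For a box, the variables are its endpoints and its height. The comparisons are determined by the signs of $2dN^2n+N^2$ affine functions.

In both cases, Warren's bound applies with $s\le3dN^3n$ and $t\le4d^2N$. It gives $V=O(d^3)$.

*Proof of Remark 3.5.* Fix $D$, $m$ and a fit. Mix the prior with $N(0,I)$, and each $p_j$ with the uniform law, using weight $\tau$. This raises $\Delta$ by at most $-(D+1)\log(1-\tau)$.

Keep the $N(0,I)$ component, and approximate the rest of the prior almost everywhere by finite Gaussian mixtures. Approximate the bounded logits almost everywhere by uniformly bounded ReLU networks. The log-weights have a common integrable lower bound, so by Fatou's lemma the deficit does not increase in the limit. Finally, let $\tau\to0$. ∎

### A.2 Properties of a random code

Fix $R$ and $\kappa$ as in Theorem 3.1, and let $D$ be large. We choose constants in the following order.

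1. Choose $\gamma>0$ with $10\gamma\le\min\{R-\rho,\ 1-R-\kappa/\rho\}$.
2. By the law of large numbers, choose integers $k>\ell\ge1$ such that $\Pr(\mathrm{Bin}(k,\rho)<\ell)\le\gamma/2$ and $r=k/\ell$ satisfies $r\kappa\le\kappa/\rho+\gamma$.
3. Call $\mathbf S=(S_1,\dots,S_k)$ *regular* if every $|S_j|\le(\rho+\gamma)D$ and at most $\gamma D$ coordinates lie in fewer than $\ell$ of the sets. By Hoeffding's inequality, $\mathbf S\sim\mu^{\otimes k}$ is irregular with probability at most $A^{-\zeta_0D}$ for some $\zeta_0>0$.
4. Choose $\epsilon>0$ with $k\epsilon<\zeta_0$ and $(k+3r+1)\epsilon\le\gamma$. Put $\kappa'=\kappa+2\epsilon$. Then $\kappa'+\epsilon<1$.
5. Choose $\eta\in(0,1-R)$ so small that, with $\delta=2\eta\log A$, a Hamming ball of radius $\delta D$ has at most $A^{\epsilon D/2}$ words. Two words are *close* if their distance is at most $\delta D$.

**Lemma A.1.** *With probability tending to one, the code has both of the following properties.*

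*(a) $\mathbb E_{S\sim\mu}\mathrm{KL}(P_S\|\mathrm{Unif})\le1/D$, where $P_S$ is the law of $X_S$.*

*(b) Every product distribution $\nu$ on $\mathcal X$ satisfies*
$$\sum_i\nu(c_i)\,1\{\nu(c_i)<A^{-\eta D}\}\le A^{-\eta D/2}.$$

**Proof.** (a) For fixed $S$, the divergence averaged over codes is
$$\mathbb E\log\big(A^{|S|}P((c_1)_S)\big)\le\log(1+A^{|S|}/M).$$
The right side is always $O(D)$. It is exponentially small unless $|S|>(\rho+\gamma)D$, which has exponentially small probability. Markov's inequality gives (a).

(b) Round each factor of $\nu$ up to a multiple of $1/D$. This gives a product measure $\nu'\ge\nu$ of total mass at most $e^A$, and there are at most $(D+1)^{AD}$ such measures.

For a fixed $\nu'$, the variables $Y_i=\min\{A^{\eta D}\nu'(c_i),1\}$ are independent and lie in $[0,1]$. Their means sum to at most $Me^AA^{(\eta-1)D}\le1$. Hence $\mathbb E\exp(\sum Y_i)\le e^{e-1}$, and
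$$\Pr\Big(\sum Y_i>A^{\eta D/2}\Big)\le e^{e-1}\exp(-A^{\eta D/2}).$$
A union bound over $\nu'$ proves (b). ∎

Now consider any prior and encoder, and put $\bar q_S=A^{-|S|}\sum_yq_{S,y}$. We say that $S$ *sees* $(z,x)$ if
$$\pi(z)>0,\qquad q_{S,x_S}(z)\ge A^{|S|-\kappa'D}\pi(z),\qquad \bar q_S(z)\le A^{\epsilon D}\pi(z). \tag{3}$$
Define
$$B_x=\{z:\ \mu(S\text{ sees }(z,x))\ge A^{-\epsilon D}\},\qquad F=\{x:\ \pi(B_x)\ge A^{-\epsilon D}/M\}.$$
An index $i$ is *exposed* if $c_i$ is close to a word of $F$. The next lemma is the main step.

**Lemma A.2.** *Under Condition 1, with probability tending to one, every prior and encoder expose at most $A^{-\epsilon D}M$ indices.*

**Proof.** Call a code *bad* if some prior and encoder expose more indices. Fix such a pair for each bad code. For each exposed $i$, choose $x^i\in F$ close to $c_i$. Put $\beta=A^{-(k+1)\epsilon D}/4$.

[Step 1.] We first reduce to $k$ patterns. For regular $\mathbf S$, let $B_x(\mathbf S)$ be the set of $z\in B_x$ such that every $S_j$ sees $(z,x)$. For irregular $\mathbf S$, let it be empty.

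If $z\in B_x$ and $\mathbf S\sim\mu^{\otimes k}$, then
$$\Pr(z\in B_x(\mathbf S))\ge A^{-k\epsilon D}-A^{-\zeta_0D}\ge A^{-k\epsilon D}/2 .$$
So for $x\in F$, the ratio $\pi(B_x(\mathbf S))/\pi(B_x)$ lies in $[0,1]$ and has mean at least $A^{-k\epsilon D}/2$. It is therefore at least $A^{-k\epsilon D}/4$ with probability at least $A^{-k\epsilon D}/4$.

Averaging over the exposed indices, we find a regular $\mathbf S$ and a set $I$ of indices such that
$$|I|\ge\beta M,\qquad \pi(B_{x^i}(\mathbf S))\ge\beta/M\quad\text{for all }i\in I. \tag{4}$$

[Step 2.] We construct a sparse random set from the proposals for these patterns, without using the prior.

Let $\bar q=k^{-1}\sum_j\bar q_{S_j}$ and $\mathcal U=\{A^{t-\epsilon D}:t=0,\dots,D-1\}$. For each $u\in\mathcal U$, draw
$$n_u=\lceil MDAu/\beta\rceil\le2MDAu/\beta$$
independent points from $\bar q$.

The *rank* of $y\in[A]^S$ at $z$ is the number of $y'$ with $q_{S,y'}(z)\ge q_{S,y}(z)$. At most $b$ words have rank at most $b$. Call $x$ a *candidate* if, for some $u$ and one of its $n_u$ points, every $x_{S_j}$ has rank at most
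$$b_u=kA^{\kappa'D}/u$$
at that point. Let $\Gamma$ be the set of words close to a candidate.

Apply Shearer's inequality to the coordinates covered at least $\ell$ times. It shows that one point yields at most $A^{\gamma D}b_u^r$ candidates. Since $u^{1-r}\le A^{(r-1)\epsilon D}$,
$$|\Gamma|\le A^{\epsilon D/2}\sum_un_uA^{\gamma D}b_u^r\le O(D^2)\,A^{(R+\gamma+r\kappa+(k+3r+1)\epsilon)D}\le A^{(1-\gamma)D}. \tag{5}$$
This bound holds for every regular tuple, every encoder and every outcome of the draws.

[Step 3.] For a bad code, we show that $\Gamma$ is likely to contain many codewords.

By (3), we have $A^{-\epsilon D}\le\pi/\bar q\le A^{\kappa'D}$ on $B_x(\mathbf S)$. So by (4), for each $i\in I$ there is $u\in\mathcal U$ such that
$$B_{x^i}(\mathbf S)\cap\{u\le\pi/\bar q<Au\}$$
has $\pi$-mass at least $\beta/(MD)$. Its $\bar q$-mass is then at least $\beta/(MDAu)$. Hence one of the $n_u$ points falls in this set with probability at least $1-1/e>0.6$.

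At such a point $z$, the rank of $x^i_{S_j}$ is at most
$$\frac{A^{|S_j|}\bar q_{S_j}(z)}{q_{S_j,x^i_{S_j}}(z)}\le\frac{kA^{\kappa'D}\bar q(z)}{\pi(z)}\le b_u .$$
Thus $x^i$ is a candidate and $c_i\in\Gamma$.

The expected fraction of $i\in I$ with $c_i\in\Gamma$ therefore exceeds $0.6$. Consequently, with probability at least $1/5$,
$$\#\{i:c_i\in\Gamma\}\ge K:=\lceil\beta M/2\rceil. \tag{6}$$

[Step 4.] We show that (6) is unlikely for a random code.

Generate each point by choosing $j$ and $y\in[A]^{S_j}$ uniformly, drawing $\xi$, and applying $T_{q_{S_j,y}}$. Let $\omega$ collect these choices for all regular tuples. It is independent of the code.

Given $\omega$ and $\mathbf S$, the set $\Gamma$ is determined by an array as in Condition 1, with $N\le kA^{(\rho+\gamma)D}$ and $n=A^{O(D)}$. So, given $\omega$, the number of possible sets $\Gamma$ over all regular tuples and all encoders is at most
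$$2^{kD}\exp\big(O(D)\,VA^{(\rho+\gamma)D}\big)\le\exp\big(A^{(\rho+2\gamma)D}\big).$$
By (5), any one of these sets satisfies (6) with probability at most
$$\binom MK A^{-\gamma DK}\le(2eA^{-\gamma D}/\beta)^K\le e^{-K}.$$
Here $K\ge A^{(R-\gamma)D}/8$ and $R-\gamma>\rho+2\gamma$. A union bound, combined with Step 3, gives $\frac15\Pr(\text{the code is bad})\to0$. ∎

Let $\Omega_D$ be the set of codes satisfying the conclusions of Lemmas A.1 and A.2.

### A.3 Splitting the latent space

**Lemma A.3.** *There is $\zeta>0$ with the following property. For every code in $\Omega_D$ and every fit, there are sets $C\subset\mathcal X$ and $G\subset\mathbb R^d$ such that, for all $m\le A^{\kappa D}$ and all $\alpha$:*

*(a) $P(C)\ge1-A^{-\zeta D}$ and $\int_{G^c}\pi(z)p(C|z)\,dz\le A^{-\zeta D}$.*

*(b) For a complete row, $U_{G^c}\le A^{-\zeta D}$ with probability $1-o(1)$.*

*(c) For a masked row, $U_G\le A^{-\zeta D}$ with probability $1-o(1)$.*

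*The terms $o(1)$ are uniform in all these choices.*

**Proof.** Let $C$ consist of the $c_i$ with $i$ unexposed, and put
$$G=\{z:\ p(c|z)\ge A^{-\eta D}\text{ for some }c\in C\}.$$
For $z\in G$, let $c(z)$ be the first such word.

[Step 1.] Lemma A.2 gives $P(C)\ge1-A^{-\epsilon D}$. Lemma A.1(b) gives $p(C|z)\le A^{-\eta D/2}$ for $z\notin G$. This proves (a).

For a complete row,
$$\mathbb E[U_{G^c}1\{X\in C\}]\le\int_{G^c}\pi(z)p(C|z)\,dz\le A^{-\eta D/2}.$$
Markov's inequality gives (b).

[Step 2.] For (c), first suppose that $S\sim\mu$ and that $y$ is uniform on $[A]^S$. The scaled weight $W=A^{|S|}w(Z_1)$ has mean at most one. So, with probability at least $1-A^{-\epsilon D}$, none of the $m$ scaled weights exceeds $A^{(\kappa+\epsilon)D}$.

By a change of measure, the truncated mean $\mathbb E[W1\{Z_1\in G,\ W\le A^{(\kappa+\epsilon)D}\}]$ is at most
$$\Pr\Big(Z\in G,\ \ q_{S,X'_S}(Z)\ge A^{|S|-(\kappa+\epsilon)D}\pi(Z)\,p(X'_S|Z)\Big). \tag{7}$$
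Here $Z\sim\pi$ and $X'\sim p(\cdot|Z)$, and $S\sim\mu$ is independent of both. Within $\{Z\in G\}$, consider five events.

1. *$X'$ is not close to $c(Z)$.* Given $Z$, the expected distance is at most $-\log p(c(Z)|Z)\le\delta D/2$. By Hoeffding's inequality, this event has probability at most $e^{-\delta^2D/2}$.
2. *$X'$ is close to $c(Z)$ and $p(X'|Z)<A^{-\epsilon D}$.* By the size of a Hamming ball, this has probability at most $A^{-\epsilon D/2}$.
3. *$\bar q_S(Z)>A^{\epsilon D}\pi(Z)$.* By Markov's inequality, this has probability at most $A^{-\epsilon D}$.
4. *$S$ sees $(Z,X')$ and $Z\notin B_{X'}$.* By the definition of $B_x$, this has probability at most $A^{-\epsilon D}$.
5. *$X'$ is close to $c(Z)$ and $Z\in B_{X'}$.* At most $MA^{\epsilon D/2}$ words are close to $C$, and none of them belongs to $F$. Summing $\pi(B_x)$ over these words bounds the probability by $A^{-\epsilon D/2}$.

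Suppose that the event in (7) occurs and events 1–3 do not. Then $p(X'_S|Z)\ge p(X'|Z)\ge A^{-\epsilon D}$, so $S$ sees $(Z,X')$. Hence event 4 or event 5 occurs. It follows that (7) is exponentially small.

By Markov's inequality, the contribution of $G$ to $A^{|S|}\hat p$ is exponentially small with probability $1-o(1)$.

[Step 3.] By Lemma A.1(a) and Pinsker's inequality, the same conclusion holds when $y=X_S$. For any $P$, the event $A^{|S|}P(X_S)<1/D$ has probability at most $1/D$. Dividing by $A^{|S|}P(X_S)$ proves (c) for a small enough $\zeta$. ∎

### A.4 Proof of Theorem 3.1

We need one elementary fact about sequences of random variables.

**Lemma A.4.** *Let $U=U'+U''$ with $U',U''\ge0$ and $\mathbb EU\le1$. Suppose that $\limsup\mathbb EU'\le a$ and $U''\to0$ in probability. Then $\limsup\mathbb E\log U\le\log a$. If $a>0$ and $\mathbb E\log U\to\log a$, then $U\to a$ in probability.*

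**Proof.** Choose events $E$ of probability tending to one on which $U''\le o(1)$. By Jensen's inequality,
$$\mathbb E[\log U;E^c]\le-\Pr(E^c)\log\Pr(E^c)\to0.$$
Let $g(s)=s-1-\log s\ge0$. For every fixed $t>0$, it follows that
$$\mathbb E\log U\le\log t+a/t-1-\mathbb E[g(U/t);E]+o(1).$$
Take $t=a$, or let $t\downarrow0$ if $a=0$. In the case of equality, $\mathbb E[g(U/a);E]\to0$, which gives the second claim. ∎

We now prove the theorem. Take $C$ and $G$ from Lemma A.3. Part (a) of that lemma gives
$$\mathrm{TV}(P_\theta,P)\ge P(C)-P_\theta(C)\ge1-\pi(G)-o(1). \tag{8}$$

[Step 1.] We bound the deficit from below. Pass to a subsequence along which $\pi(G)\to a$. For either kind of row and any set $E$, we have $\mathbb EU_E\le\pi(E)$. Lemmas A.3 and A.4 give
$$\limsup\mathbb E[\log U\mid\text{complete}]\le\log a,\qquad\limsup\mathbb E[\log U\mid\text{masked}]\le\log(1-a). \tag{9}$$
Therefore
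$$\liminf\Delta\ge-(1-\lambda)\log a-\lambda\log(1-a)\ge H(\lambda).$$
The last inequality is strict unless $a=1-\lambda$.

[Step 2.] We attain this value under Condition 2. Assign distinct pairs $(q_x,\mathcal Z_x)$ from that condition to the words $x$ in the support of $P$. Take one further pair $(q_*,\mathcal Z_*)$. For a fixed $a\in(0,1)$, set
$$\pi=a\sum_xP(x)q_x+(1-a)q_* .$$
Let $\tau=D^{-2}$. On $\mathcal Z_x$, put $p_j=(1-\tau)\delta_{x_j}+\tau/A$. Elsewhere, let $p_j$ be uniform. Use the proposal $q_x$ when all of $x$ is observed, and $q_*$ otherwise.

Every decoder factor is at least $\tau/A$. Hence the expected log-weight is at least $\log(aP(x))-o(1)$ if $S=[D]$, and at least $\log((1-a)A^{-|S|})-o(1)$ otherwise. A masked row has $S=[D]$ only with probability $\rho^D$. Lemma A.1(a) and $L_m\ge L_1$ now give
$$\Delta\le-(1-\lambda)\log a-\lambda\log(1-a)+o(1).$$
Taking $a=1-\lambda$ shows that $\inf\Delta\to H(\lambda)$.

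[Step 3.] Consider a near-optimal sequence. Step 1 forces $\pi(G)\to1-\lambda$, and both bounds in (9) must be attained as limits. By Lemma A.4, $U\to1-\lambda$ in probability for complete rows.

For these rows, $\mathbb E[U|X]\le P_\theta(X)/P(X)$. By concavity,
$$1-\mathrm{TV}(P_\theta,P)=\mathbb E\min\Big\{1,\frac{P_\theta(X)}{P(X)}\Big\}\ge\mathbb E[\min\{1,U\}\mid\text{complete}]\to1-\lambda .$$
Together with (8), this proves (i).

[Step 4.] Suppose that $\Delta=o(D)$. Since $\mathbb E(\log U)^+\le\mathbb EU\le1$, we have $\mathbb E(\log U)^-=o(D)$. So $U\ge A^{-\zeta D/2}$ with probability tending to one.

By Lemma A.3, $U_G/U$ tends in probability to one for complete rows and to zero for masked rows. Hence $\pi^+(G)\to1-\lambda$. If $\mathrm{TV}(\pi,\pi^+)\to0$, then (8) gives the last claim of (ii).

Finally, let $\tilde X$ be an imputed masked row. The selected latent point lies in $G$ with probability $\mathbb E[U_G/U\mid\text{masked}]=o(1)$. On $\{U\ge A^{-\zeta D/2}\}$, bound the normalizing factor $1/U$ by $A^{\zeta D/2}$. This gives
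$$\Pr(\tilde X\in C)\le o(1)+A^{\zeta D/2}\int_{G^c}\pi(z)p(C|z)\,dz\to0 .$$
Since $P(C)\to1$, the proof is complete. ∎

### A.5 Proof of Theorem 3.2

[Step 1.] We construct a model and an encoder. Fix $J\subset[D]$ and shifts $s_j\in\{0,\dots,A-1\}$. We use $|J|+1$ latent coordinates. The remaining coordinates get the same independent law under the prior and all proposals, so they cancel from the weights.

Represent the symbol $a$ in coordinate $j$ by the interval $I_j(a)=[b,b+1)$, where $b=(a+s_j)\bmod A$. For each $x_J$ of positive probability, divide $[0,1)$ into intervals $I_0(x)$ of lengths $P(x|x_J)$. The boxes
$$I(x)=I_0(x)\times\prod_{j\in J}I_j(x_j)$$
are disjoint. Let the prior $\pi_0$ have density $P(x_J)$ on $I(x)$, so that $I(x)$ has mass $P(x)$. Let the decoder output $x$ on $I(x)$, and a fixed word outside these boxes.

If $S=[D]$, use the uniform proposal on $I(x)$. Otherwise, use the uniform proposal on
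$$[0,1)\times\prod_{j\in J\cap S}I_j(y_j)\times[0,A)^{J\setminus S}.$$
Observations of probability zero get arbitrary proposals.

Put $W(z)=w(z)/P(X_S)$, and let $Z^*$ be uniform on $I(X)$. Given $(S,X_S)$, the point $Z^*$ has density $Wq_{S,X_S}$. If $S=[D]$, then $W(Z^*)=1$. Otherwise,
$$W(Z^*)=A^{|J\setminus S|}\,\frac{P(X_J)}{P(X_S)}. \tag{10}$$

[Step 2.] We reduce the theorem to a tail bound. Let $U_0$ be the value of $U$ for this model. Split the weights at a level $K$, as in Chatterjee and Diaconis [2018]. The truncated weight has second moment at most $K$, so
$$\mathbb E|U_0-1|\le\sqrt{K/m}+2\Pr(W(Z^*)>K).$$

Let $\tau=D^{-2}$. With weight $\tau$, mix $\pi_0$ with the average of all $(A+1)^D$ proposals, and mix each decoder factor with the uniform law. For the modified model,
$$U\ge(1-\tau)^{D+1}U_0\qquad\text{and}\qquad U\ge\tau(A+1)^{-D}(\tau/A)^D .$$
Use the first bound when $U_0\ge1/2$ and the second otherwise. This gives
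$$\Delta\le O(1/D)+O(D\log D)\,\mathbb E|U_0-1|.$$
It therefore suffices to prove that, for some $\kappa_1<\kappa$,
$$\Pr\big(W(Z^*)>A^{\kappa_1D}\big)=O(D^{-2}). \tag{11}$$
We may average over random $J$ and random shifts, since some choice is at least as good as the average.

[Step 3.] We prove (i). Let $J\sim\mu$ be independent of $(X,S)$, and consider a masked row. Put $f(X,S)=-\log P(X_S)$. Adding coordinate $j$ to the pattern increases $f$ by
$$\sigma_j=-\log P(X_j\mid X_{S\setminus\{j\}})\ge0.$$
Since there are $A$ symbols, $\Pr(\sigma_j>t)\le Ae^{-t}$. Thus $\mathbb E\sigma_j^4\le24A$.

Reveal $X$ first, and then the coordinates of $S$ in order. The martingale differences of $f-\mathbb E[f|X]$ are
$$d_j=(1\{j\in S\}-\rho)\,\mathbb E\big[\sigma_j\mid X,\ S\cap[j-1]\big].$$
They satisfy $\mathbb Ed_j^4\le24A$. By Burkholder's inequality and the Cauchy–Schwarz inequality, $\mathbb E(f-\mathbb E[f|X])^4=O(D^2)$, uniformly in $P$.

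The same bound holds for $f(X,J)$, which has the same conditional mean. Hence, for every fixed $t>0$,
$$\Pr\big(P(X_J)/P(X_S)>A^{tD}\big)=O(D^{-2}).$$
Also $|J\setminus S|\sim\mathrm{Bin}(D,\rho(1-\rho))$. By (10), the bound (11) holds for every $\kappa_1>\rho(1-\rho)$.

[Step 4.] We prove (ii). Replace each box proposal by the Gaussian with the same mean and covariance. Step 2 applies unchanged.

The replacement adds one bounded term to $\log W(Z^*)$ for each of the $|J|+1$ latent coordinates. Each term depends only on the relative position of that coordinate within the corresponding side of the proposal box.

Choose the shifts independently and uniformly. Given $(J,S,X)$, the relative positions for $j\in J$ are then independent and uniform. The mean of each such term is the Kullback–Leibler divergence of a uniform law from the Gaussian with the same two moments, which is $0.1764\ldots<0.18$.

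By Hoeffding's inequality, the added terms exceed $0.18\rho D$ in total only with exponentially small probability. Together with Step 3, this gives (11).

[Step 5.] We prove (iii). Fix $J$ of size $\lfloor RD\rfloor$. Averaged over codes, $\mathbb E_XP(X_J)$ is at most $1/M+A^{-|J|}\le2A^{-|J|}$. So $\mathbb E_XP(X_J)\le DA^{-|J|}$ outside a set of codes of probability at most $2/D$.

For such a code and any fixed $t>0$, the bounds
$$P(X_J)\le A^{-|J|+tD},\qquad P(X_S)\ge A^{-|S|-tD}$$
fail only with exponentially small probability. When they hold, (10) is at most $A^{|S\setminus J|+2tD}$. For masked rows, $|S\setminus J|$ is binomial with mean $\rho(1-R)D+O(1)$. Hence (11) holds for every $\kappa_1>\rho(1-R)$.

In all three cases, the claim about $\mathrm{KL}(P\|P_\theta)$ follows from (2). ∎

### A.6 Proofs of Propositions 3.6 and 3.7

**Proof of Proposition 3.6.** With probability $\alpha$, we now have $U_E=\int_E\pi(z)p(X_S|z)\,dz/P(X_S)$. Otherwise a single sample is used.

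Take $\Omega_D$, $C$ and $G$ for $\kappa=0$. Lemma A.3(b) holds for all complete rows, with the same proof. Lemma A.3(c) holds for the masked rows that use a single sample. The other masked rows have $\mathbb E\log U\le0$. As in (9), if $\pi(G)\to a$ along a subsequence, then
$$\liminf\Delta\ge\psi(a):=-(1-\lambda)\log a-\lambda(1-\alpha)\log(1-a).$$
The unique minimizer of $\psi$ is $a^*=(1-\lambda)/(1-\lambda\alpha)$.

Now use the construction in Step 2 of Section A.4 with $a=a^*$. It satisfies
$$P_\theta(y)\ge(1-o(1))\big(a^*P(y)+(1-a^*)A^{-|S|}\big).$$
By concavity of the logarithm and Lemma A.1(a), the masked rows with exact likelihood contribute $o(1)$ to $\Delta$. For complete rows, the exact log-likelihood is at least the one-sample bound. Hence $\inf\Delta\to\psi(a^*)$.

Step 3 of Section A.4, with $a^*$ in place of $1-\lambda$, now gives $\mathrm{TV}(P_\theta,P)\to1-a^*$. ∎

**Proof of Proposition 3.7.** For complete data, use the construction in Step 2 of Section A.4 with $a=1$ and without $q_*$.

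For nested patterns, take the uniform prior on $[0,1)^d$. Divide the first axis into intervals of lengths $P(x)$ in lexicographic order, and decode each interval to its word. The posterior given any initial segment of $x$ is uniform on a box. Using this posterior as the proposal gives $U=1$. ∎
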